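# The evaluation complexity of generalized ε-quasi solutions of convex set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized ε-quasi solutions of a set optimization problem depend on a set $G$ of directions and on a gauge $\varphi$. We determine the cost of computing one, in the worst case over $G$, in the following setting. The objective is an $\ell$-convex Lipschitz compact-valued map on a convex body of fixed dimension $n\ge2$. The set $G$ is compact, and any $n+1$ of its points can be strictly separated from the negative of the ordering cone. The error $\varepsilon$ is fixed, $\varphi=\|\cdot\|+\delta$ and $\delta\to0$. We show that $\delta^{-(n-2)/2-o(1)}$ evaluations of the objective suffice for a deterministic algorithm. A randomized one needs, on average, $O(\delta^{-(n-2)/2}\log(1/\delta))$ evaluations if $n\geq3$ and $O(\log^3(1/\delta))$ if $n=2$. For each $n\ge3$ we construct a finite set $G$ of this kind for which, if the Lipschitz bound is large enough, every algorithm needs $\Omega(\delta^{-(n-2)/2})$ evaluations. We also obtain polynomial lower bounds for a range of supermajority rules that satisfy Greenberg's condition, with many voters and $n\ge4$.

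**Keywords:** set optimization, generalized ε-quasi solution, oracle complexity, topological degree, Macbeath region, supermajority rule

## 1 Introduction

Let $f$ be a convex Lipschitz function on a convex body $C\subset\mathbb R^n$. Loridan [15] relaxed the optimality of a point $\bar x\in C$ in two ways:

- by requiring $f(\bar x)\le f(x)+\varepsilon$ for all $x\in C$;
- by requiring $f(\bar x)\le f(x)+\varepsilon\|x-\bar x\|$ for all $x\in C$.

The second inequality is the one provided by Ekeland's principle [8]. The two are combined by the error term $\varepsilon\varphi_\delta(x-\bar x)$, where
$$\varphi_\delta(x):=\|x\|+\delta .$$
In fixed dimension, a point with this error can be found from $O(\log(1/\delta))$ values of $f$ (see [16]).

Gutiérrez, López and Martínez [10], building on [11], carried these notions over to a set-valued objective $F$ with values in a space ordered by a cone $D$. Their solutions are, roughly, the points $\bar x$ such that no translate $F(x)+\varepsilon\varphi(x-\bar x)e$, with $e$ in a given set $G$, is better than $F(\bar x)$. One of their motivations is computational, and their standing assumption on $G$ is only $G\cap(-D)=\emptyset$. Hence $G$ may describe several admissible trade-offs, such as an improvement in most criteria at the price of a bounded loss in the others.

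The existence theorem in [10] covers cases in which one functional $\xi\in D^+$ is uniformly positive on $G$. The problem then reduces to a scalar one. Ekeland principles with set perturbations, such as [3, 17], use convex or $D$-convex subsets of $D$. For a general $G$ the domination relation may have cycles, and a scalar merit function is no longer available.

Solutions may nevertheless exist. Suppose that $G$ is compact and that any $n+1$ of its points admit a common positive functional in $D^+$. For convex problems, existence then follows from the theorem of Greenberg, Schofield and Strnad [9, 18, 19] on the core of a voting game, applied to finitely many scalarizations. That theorem rests on a fixed point argument and gives no cost estimate.

In this paper we find the worst-case cost under this hypothesis. For convex Lipschitz problems with compact values, fixed $\varepsilon$ and gauge $\varphi_\delta$, the number of evaluations is
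$$\delta^{-(n-2)/2+o(1)}.$$
The upper bound (Theorem 4.4) holds for every such $G$ and every $n\geq 2$. The lower bound (Theorem 5.4) holds for $n\ge3$, a suitable finite $G$ and a sufficiently large Lipschitz bound. It applies to randomized algorithms and to single-valued objectives. Thus planar problems are solvable with polylogarithmically many evaluations on average, while from dimension three on a convex problem can contain an arbitrary discrete Brouwer problem of dimension $n-1$. We also prove a polynomial lower bound for the rule "a fraction $\theta$ of the criteria must improve", when there are many criteria and $n/(n+1)<\theta<1-1/(2n-2)$.

We know of no earlier bounds for this problem. The closest work concerns Brouwer fixed points on a grid of side $N$ in $\mathbb R^d$, which cost $\Theta(N^{d-1})$ queries [5, 6, 13]. A grid of mesh $\delta$ in $\mathbb R^n$ would therefore suggest the much larger cost $\delta^{-(n-1)}$. Stationary points of smooth scalar functions in fixed dimension are studied in [4, 14]; there the objective itself serves as a merit function. For spatial voting with Euclidean preferences, [2] studies the complexity of recognizing a majority equilibrium.

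Our algorithm uses bisection guided by a topological invariant, as fixed point algorithms do [5, 13]. To make each cut cheap, we adapt two tools of convex approximation: Macbeath regions and their polars [1], and Dudley's projection argument [7]. Our lower bound is a reduction from the theorem of Chen and Teng [6]. It exploits the fact that the normal derivative of a convex function can be prescribed almost freely along a thin slab.

The rest of the text has four sections. Section 2 contains the definitions and the model of computation. Section 3 reduces the problem to finitely many convex functions and introduces a degree. Sections 4 and 5 contain the upper and the lower bounds.

## 2 Preliminaries

Throughout, $n\ge2$, norms are Euclidean and $\mathbb B$ is the closed unit ball. We write $|A|$, $A^\circ$ and $\sigma_A$ for the volume, the polar and the support function of a set $A$. The cone $D\subset\mathbb R^m$ is solid, pointed, closed and convex, and $D^+$ is its positive polar cone. We write $A\le^\ell_DB$ if $B\subset A+D$, and $A\ll^\ell_DB$ if $B\subset A+\operatorname{int}D$.

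Let $C\subset\mathbb R^n$ be compact and convex, with $0\in\operatorname{int}C$. We deal with the problem
$$(\mathcal P)\qquad\text{Minimize }F(x)\quad\text{subject to }x\in C,$$
where $F$ belongs to the class $\mathcal F_L$ of maps $F:C\rightrightarrows\mathbb R^m$ that have nonempty compact values, are $L$-Lipschitz for the Hausdorff distance, and are $\ell$-convex. The last property means that
$$F(tx+(1-t)x')\le^\ell_DtF(x)+(1-t)F(x')\qquad(x,x'\in C,\ 0<t<1).$$
For $\xi\in D^+$, the function $F_\xi(x):=\min_{y\in F(x)}\langle\xi,y\rangle$ is convex and $L\|\xi\|$-Lipschitz.

**Definition 2.1** [10] *Let $\varepsilon>0$ and $\mathcal A=(G,\varphi)$, where $\emptyset\ne G\subset\mathbb R^m$ and $\varphi:\mathbb R^n\to[0,+\infty)$ is continuous and positive off the origin. A point $\bar x\in C$ belongs to*

- *$\ell\text{-SE}(\mathcal P,D,\mathcal A,\varepsilon)$ if $F(x)+\varepsilon\varphi(x-\bar x)e\le^\ell_DF(\bar x)$ holds for no $x\in C$ and $e\in G$;*
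- *$\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)$ if, whenever this inequality holds, so does its reverse;*
- *$\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)$ if $F(x)+\varepsilon\varphi(x-\bar x)e\ll^\ell_DF(\bar x)$ holds for no $x\in C$ and $e\in G$;*
- *$\ell\text{-PE}(\mathcal P,D,\mathcal A,\varepsilon)$ if it belongs to $\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)\cap\ell\text{-E}(\mathcal P,K,\mathcal A,\varepsilon)$ for some solid pointed convex cone $K$ with $D\setminus\{0\}\subset\operatorname{int}K$.*

We abbreviate these sets by SE, E, SWE and PE. By [10, Lemma 3.3],
$$\mathrm{SE}\cup\mathrm{PE}\subset\mathrm E\subset\mathrm{SWE}.\tag{1}$$
Our algorithms return points of $\mathrm{SE}\cap\mathrm{PE}$, and our lower bounds concern SWE. The hypothesis on the directions is the following.

**Assumption (H):** $G$ is nonempty and compact, and $\operatorname{co}\{e_0,\dots,e_n\}\cap(-D)=\emptyset$ for all $e_0,\dots,e_n\in G$.

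An algorithm knows $C,D,G,L,\varepsilon$ and $\delta$. It learns about $F$ through *evaluations*: it chooses $x\in C$ and receives $F(x)$. Only evaluations are counted. The symbols $c,c'$ denote positive constants that may change from line to line. These constants, and those implied by $O$ and $\Omega$, may depend on $n,C,D,G,L,\varepsilon$, but not on $\delta$ or $F$.

For a convex function $f:\mathbb R^n\to\mathbb R$ and $t>0$, let
$$\partial_tf(x):=\{q: f(y)\ge f(x)+\langle q,y-x\rangle-t\ \text{ for all }y\}.$$
By [12, Theorem XI.2.1.1],
$$\sigma_{\partial_tf(x)}(v)=\inf_{\lambda>0}\frac{f(x+\lambda v)-f(x)+t}{\lambda}.\tag{2}$$
It follows from the definition that
$$(1-a)q_0+a\,\partial_tf(x)\subset\partial_{at}f(x)\qquad(q_0\in\partial f(x),\ 0<a\le1).\tag{3}$$

Finally, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$ and $\Gamma_N:=\{-N,\dots,N\}^d$. A *discrete Brouwer function* is a map $\omega:\Gamma_N\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ with two properties. First, $a+\omega(a)\in\Gamma_N$ for all $a$. Second, $\omega(a)$ and $\omega(b)$ are never opposite nonzero vectors when $\|a-b\|_\infty\le1$. Such a function has a zero.

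**Theorem 2.2** [6] *Fix $d\ge2$. A randomized algorithm that finds a zero of every discrete Brouwer function on $\Gamma_N$ must, for some such function, query $\Omega(N^{d-1})$ of its values on average.*

## 3 Coalitions of scalarizations

Let $I$ be a finite set. A nonempty family $\mathcal W$ of subsets of $I$ is *$(n+1)$-intersecting* if any $n+1$ of its members, with repetitions allowed, have a common element. Given functions $g_i:\mathbb R^n\to\mathbb R$, $i\in I$, and $h>0$, we call a point $x$ *$h$-stable* if there is no unit vector $u$ and no $S\in\mathcal W$ with
$$g_i(x+hu)\le g_i(x)-h\qquad\text{for all }i\in S.$$
Let $\gamma_C$ be the Minkowski gauge of $C$. Put $\tau(x):=\max\{1,\gamma_C(x)\}$ and $\pi(x):=x/\tau(x)\in C$.

**Lemma 3.1** *Under* (H) *there exist a finite set $I$, an $(n+1)$-intersecting family $\mathcal W$ and $\Lambda\ge1$ such that each $F\in\mathcal F_L$ determines convex functions $g_i:\mathbb R^n\to\mathbb R$, $i\in I$, with the following properties.*

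(a) *Each $g_i$, as well as $g:=\sum_ig_i$, is $\Lambda$-Lipschitz. All values $g_i(x)$ are determined by $F(\pi(x))$ and $F(0)$.*

(b) *If $x\notin C$, each $g_i$ decreases at rate at least $1$ along the segment from $x$ to $\pi(x)$.*

(c) *If $x$ is $h$-stable with $h:=\delta/(2\Lambda+1)$, then $\pi(x)\in\mathrm{SE}\cap\mathrm{PE}$ for $\mathcal A=(G,\varphi_\delta)$.*

*Proof* Let $e_0,\dots,e_n\in G$. By separation, some $\xi\in D^+$ is positive at these points. After perturbing and scaling it, we have $\xi\in\operatorname{int}D^+$ and $\langle\xi,e_j\rangle>1$ for all $j$. As $G^{n+1}$ is compact, finitely many functionals $\xi_i\in\operatorname{int}D^+$, $i\in I$, serve all tuples. We add more, if necessary, so that they span $\mathbb R^m$. The sets
$$S_e:=\{i:\langle\xi_i,e\rangle>1\},\qquad e\in G,$$
form an $(n+1)$-intersecting family $\mathcal W$. The convex cone $K:=\{y:\langle\xi_i,y\rangle\ge0\text{ for all }i\}$ is pointed, and $D\setminus\{0\}\subset\operatorname{int}K$.

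Choose $R$ with $C\subset R\mathbb B$, let $\Lambda_0:=L\max_i\|\xi_i\|/\varepsilon$, and define
$$f_i:=\frac{F_{\xi_i}-F_{\xi_i}(0)}{\varepsilon}+(2\Lambda_0+1)R,\qquad g_i(x):=\tau(x)f_i(\pi(x)).$$
Note that $f_i\ge(\Lambda_0+1)R$ on $C$. The perspective $(x,t)\mapsto tf_i(x/t)$ is convex on $\{t\ge\tau(x)\}$. It is nondecreasing in $t$, because for $t'>t\geq\tau(x)$
$$t'f_i(x/t')-tf_i(x/t)\ge(t'-t)\big(f_i(x/t')-\Lambda_0\|x\|/t'\big)\ge0 .$$
So $g_i$ is its minimum over $t$, and is convex. Since $g_i\le c(1+\|\cdot\|)$, it is $c$-Lipschitz. This proves (a). The rate in (b) equals $f_i(\pi(x))/\|\pi(x)\|\ge1$.

(c) Put $y:=\pi(x)$. By (b) and stability, $\|x-y\|<h$. Suppose that $F(x')+\varepsilon\varphi_\delta(x'-y)e\le^\ell_KF(y)$ for some $x'\in C$ and $e\in G$. For $i\in S_e$ we get
$$g_i(x')\le g_i(y)-\|x'-y\|-\delta\le g_i(x)-\|x'-x\|-\Lambda h .$$
The Lipschitz bound forces $\|x'-x\|\ge h$. By convexity, the step of length $h$ from $x$ towards $x'$ lowers each of these $g_i$ by at least $h$, which contradicts stability. Hence $y\in\ell\text{-SE}(\mathcal P,K,\mathcal A,\varepsilon)$, and this set is contained in $\mathrm{SE}\cap\mathrm{PE}$. □

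Fix a finite $\frac1{2\Lambda}$-net of the unit sphere. To *test* a point $x$ is to compute all $g_i(x)$ and $g_i(x+hu)$ for $u$ in the net. This takes $O(1)$ evaluations. Either the test proves that $x$ is $h$-stable, or it finds a unit vector $u$ and $S\in\mathcal W$ with
$$g_i(x+hu)\le g_i(x)-h/2\qquad\text{for all }i\in S.\tag{4}$$

Let $U(x)$ be the set of unit vectors $u$ such that, for some $S\in\mathcal W$, the directional derivatives $g_i'(x;u)$, $i\in S$, are all negative. For each $u$, the set $\{x:u\in U(x)\}$ is open. The next observation is the classical argument behind [9, 18, 19].

**Lemma 3.2** *For every $x$ we have $0\notin\operatorname{co}U(x)$.*

*Proof* Otherwise, by Carathéodory's theorem, $0$ is a convex combination of $u_0,\dots,u_n\in U(x)$. The corresponding sets in $\mathcal W$ share an index $i$. The sublinear function $g_i'(x;\cdot)$ is then negative at every $u_j$, and hence at $0$. This is impossible. □

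A *box* is a product of compact intervals of positive length. Suppose that $U(x)\neq\emptyset$ on the boundary of a box $Q$. A partition of unity gives a continuous selection of $\operatorname{co}U$ on this boundary. By Lemma 3.2, any two such selections are homotopic through nonvanishing fields. We denote their common Brouwer degree by $\deg Q$.

**Remark 3.3** 1. If a hyperplane cuts $Q$ into boxes $Q_1,Q_2$, and $U\ne\emptyset$ on the cut as well, then $\deg Q=\deg Q_1+\deg Q_2$.

2. By Lemma 3.1(b), $-x/\|x\|\in U(x)$ for $x\notin C$. So a cube $Q_0$ with $C\subset\operatorname{int}Q_0$ has degree $(-1)^n$.

3. If $\deg Q\ne0$ and $\operatorname{diam}Q<h/(4\Lambda)$, then the test proves stability at any $x\in Q$. Indeed, (4) would give $u\in U(y)$ for all $y\in Q$, and a constant selection has degree zero.

## 4 Upper bounds

To bisect a box $Q$, we must cover a cut by open sets, each with a known vector belonging to $U$ at all its points. We show that few such sets are needed.

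Until the end of Proposition 4.3 we assume that $Q\subset[0,1]^n$ and that its first side is $[0,1]$. Any box with longest side $l$ is brought to this form by permuting coordinates and replacing $g_i(x)$ by $g_i(x_0+lx)/l$ and $h$ by $h/l$. This does not change $\Lambda$. Put
$$\hat g:=g+\tfrac12\|\cdot\|^2,\qquad M(x,t):=\{v:\hat g(x+v)+\hat g(x-v)-2\hat g(x)\le t\},\quad 0<t\le\tfrac18 .$$
The set $M(x,t)$ plays the role of a Macbeath region. It is closed, convex and symmetric, and
$$\tfrac{t}{2\Lambda+1}\mathbb B\subset M(x,t)\subset\sqrt t\,\mathbb B .\tag{5}$$

With $O(\log(1/t))$ evaluations one can find a polytope $P=\operatorname{co}\{\pm v_1,\dots,\pm v_n\}$ such that
$$P\subset M(x,t)\subset4nP.\tag{6}$$
We recall the standard exchange argument. Start with $v_j=t\mathbf e_j/(2\Lambda+1)$. Check whether $\sum_ja_jv_j\in M(x,t)$ for $a$ in a fixed finite $\frac12$-net, in the norm $\|\cdot\|_1$, of $\{\|a\|_1=2n\}$. If some check succeeds, substitute this vector for a $v_j$ with $|a_j|\ge2$. The volume of $P$ at least doubles, so by (5) this happens $O(\log(1/t))$ times. When all checks fail, (6) holds. For if $M(x,t)$ contained a boundary point $y$ of $4nP$, it would contain $(y+P)/2$, and so one of the checked points.

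Suppose now that the test at $x$ has produced $u$ and $S$ as in (4). We call
$$Z(x,t):=x+\tfrac12\operatorname{int}P$$
the *cell* with center $x$ and level $t$, and $t^n|P^\circ|$ its *weight*. The cell is *good* if $g_i(x+8tu)\le g_i(x)-2t$ for all $i\in S$, and *bad* otherwise.

**Lemma 4.1** (a) *If $Z(x,t)$ is good, then $u\in U(y)$ for all $y\in Z(x,t)$.*

(b) *If $Z(x,t)$ is bad, then $8t>h$ and $|\partial_t\hat g(x)|\ge c\,t^{(n-1)/2}$.*

*Proof* (a) Write $y=x+v/2$ with $v\in P$, and let $i\in S$. By convexity,
$$g_i(y+4tu)\le\tfrac12g_i(x+v)+\tfrac12g_i(x+8tu),\qquad g_i(y)\ge\tfrac32g_i(x)-\tfrac12g_i(x-v).$$
The second difference of $g_i$ is at most that of $\hat g$. Hence $g_i(y+4tu)-g_i(y)\le t/2-t<0$.

(b) If $8t\le h$, the cell is good by (4) and convexity. Put $v:=8tu$. By (4) and convexity, $g_i(x-v)\ge g_i(x)+4t$ for $i\in S$. As the cell is bad, it follows that
$$g(x+v)+g(x-v)-2g(x)>2t.$$
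Take $q_\pm\in\partial g(x\pm v)$. Then $\langle q_+-q_-,v\rangle>2t$, so $\|q_+-q_-\|>1/4$. Both vectors lie in $\partial_{16\Lambda t}\,g(x)$. By (3), the set $\partial_{t/2}\,g(x)$ contains a segment of length $1/(128\Lambda)$. The estimate follows, since
$$\partial_t\hat g(x)\supset\partial_{t/2}\,g(x)+x+\sqrt t\,\mathbb B .\qquad\square$$

A sequence of cells of the same level is *separated* if no center lies in an earlier cell. Such sequences can be counted in the space of slopes.

**Lemma 4.2** (a) *The weight of $Z(x,t)$ lies between $c\,|\partial_t\hat g(x)|$ and $c'|\partial_t\hat g(x)|$.*

(b) *If $y\in Z(x,t)$ and $q_0\in\partial\hat g(x)$, then $\partial_t\hat g(y)\subset q_0+4tP^\circ$ and $\partial_t\hat g(x)\subset\partial_{3t}\hat g(y)$.*

(c) *If $Z(x_1,t),\dots,Z(x_r,t)$ is separated, then $\sum_j|\partial_t\hat g(x_j)|\le c'\big|\bigcup_j\partial_t\hat g(x_j)\big|$.*

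*Proof* (b) Let $f:=\hat g-\hat g(x)-\langle q_0,\cdot-x\rangle$. Then $f\ge0$, and $f\le t$ on $x+P$. If $q\in\partial_tf(y)$ and $v\in P$, then $y+v/2\in x+P$. Hence $\langle q,v/2\rangle\le2t$, which is the first inclusion.

If $q\in\partial_tf(x)$, then $\sigma_P(q)\le2t$, so $\langle q,y-x\rangle\ge-t$. For every $y'$ we obtain
$$f(y')\ge\langle q,y'-x\rangle-t\ge f(y)+\langle q,y'-y\rangle-3t,$$
which is the second inclusion.

(a) The lower estimate follows from (b) with $y=x$. For the upper one, John's theorem gives a point $z$ and an ellipsoid $E$ centered at $0$ with $z+E\subset\partial_t\hat g(x)\subset z+nE$. Fix $q_0\in\partial\hat g(x)$ and put
$$E_x:=\tfrac12(q_0+z)+\tfrac14E .$$
For $p\in E_x$, let $f_p$ be the function $\hat g-\langle p,\cdot\rangle$ minus its minimum value. By (3), $p+\frac14E\subset\partial_{t/2}\,\hat g(x)$. Therefore
$$f_p(x)\le t/2,\qquad\tfrac14E\subset\partial_tf_p(x)\subset2nE.\tag{7}$$
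We claim that
$$\sigma_E(v)\le16t\ \Longrightarrow\ \mu v\in M(x,t),\qquad\text{where }\mu:=\tfrac1{66n}.\tag{8}$$
Indeed, by (2) and (7), there is $\lambda>0$ with $f_p(x+\lambda v)-f_p(x)+t\le33nt\lambda$. The left side is at least $t/2$, so $\lambda\ge\mu$. By convexity, $f_p(x+\mu v)-f_p(x)\le33nt\mu=t/2$. The same holds for $-v$, and (8) follows.

By (8) and (6), $16\mu tE^\circ\subset4nP$. Taking polars gives $t^n|P^\circ|\le c'|E|\le c'|\partial_t\hat g(x)|$.

(c) Since $|E_x|\ge(4n)^{-n}|\partial_t\hat g(x)|$, it suffices to show that each $p$ belongs to $O(1)$ of the sets $E_{x_j}$. Let $X$ be the set of centers $x$ with $p\in E_x$. By (7), $X$ is contained in the convex body $Y:=\{f_p\le t\}$.

Fix $x\in X$, with its ellipsoid $E$. For $y\in Y$ and $q\in\partial_tf_p(x)$ we have $\langle q,y-x\rangle\le2t$. Thus $\sigma_E(y-x)\le8t$ by (7), and $\mu(Y-Y)\subset M(x,t)$ by (8). With $\nu:=\mu/(9n)$, inclusion (6) now gives
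$$x+\nu(Y-Y)\subset Z(x,t).$$
As the sequence is separated, the sets $x+\nu Y$, $x\in X$, are pairwise disjoint. They all lie in $(1+\nu)Y$, so $X$ has at most $(1+1/\nu)^n$ elements. □

**Proposition 4.3** *Put $\kappa:=2+1/h$. There are two procedures, each of which finds either an $h$-stable point, or a number $s\in[\frac13,\frac23]$ and a finite cover of $Q\cap\{x_1=s\}$ by good cells.*

(a) *The first is randomized. It uses on average $O(\kappa^{(n-2)/2}\log\kappa)$ evaluations if $n\ge3$, and $O(\log^2\kappa)$ if $n=2$.*

(b) *The second is deterministic and uses at most $\kappa^{(n-2)/2}\exp(O(\sqrt{\log\kappa}))$ evaluations.*

*Proof* Both procedures cover compact sets greedily: they choose an uncovered point, test it, and add a cell centered there. They stop if a test proves stability. Cells of equal level obtained in this way form a separated sequence. The process is finite, because by (5) and (6) the cells contain balls of radius $ct$ around their centers.

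(a) Choose $s$ uniformly in $[\frac13,\frac23]$ and cover $Q\cap\{x_1=s\}$. At each center $x$, use the largest $t\in\{2^{-j}/8:j\ge0\}$ for which the cell is good. By Lemma 4.1(b), $t\ge\min\{1,h\}/16$. So each cell costs $O(\log\kappa)$ evaluations. Moreover,
$$|\partial_t\hat g(x)|\ge c\,t^{(n-1)/2}.\tag{9}$$
For $t=1/8$ this holds because $\partial_t\hat g(x)$ contains a ball of radius $\sqrt{2t}$. Otherwise the cell of level $2t$ is bad, and Lemma 4.1(b) and (3) apply.

Let $x(p)$ be the minimizer of $\hat g-\langle p,\cdot\rangle$. The map $p\mapsto x(p)$ does not depend on $s$. If $p\in\partial_t\hat g(x)$, strong convexity gives $\|x(p)-x\|\le\sqrt{2t}$. Also $\|p-x(p)\|\le\Lambda$. So, for all centers of level $t$, the sets $\partial_t\hat g(x)$ lie in
$$\{p:\|p\|\le\Lambda+\sqrt n+1,\ |x(p)_1-s|\le\sqrt{2t}\}.$$
By Fubini's theorem, this set has expected volume $O(\sqrt t)$. By (9) and Lemma 4.2(c), the expected number of cells of level $t$ is $O(t^{-(n-2)/2})$. Summing over the levels proves (a).

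(b) Let $R:=\lceil\exp\sqrt{\log\kappa}\,\rceil$ and $t_j:=R^{-2j}/8$. We construct nested closed intervals $J_j$ of length $R^{-j}/3$, starting from $J_0:=[\frac13,\frac23]$. At stage $j$, the slab $Q\cap\{x_1\in J_j\}$ will be covered by good cells and by bad cells of level $t_j$. The total weight $W_j$ of these bad cells will satisfy
$$W_j\le A^{j+1}R^{-j}\tag{10}$$
for a sufficiently large constant $A$. At stage $0$ we cover the slab by $O(1)$ cells of level $t_0$, each of weight $O(1)$.

Given stage $j$, cover the part of the slab outside the good cells by cells of level $t_{j+1}$. Each new center $y$ lies in a bad cell $Z(x,t_j)$. The first inclusion in Lemma 4.2(b), together with parts (a) and (c), shows that the new cells have total weight $O(W_j)$. The second inclusion, together with (3) and Lemma 4.1(b), gives
$$|\partial_{t_{j+1}}\hat g(y)|\ge(3R^2)^{-n}|\partial_{t_j}\hat g(x)|\ge cR^{-2n}t_j^{(n-1)/2}.$$
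By (10), the number of new cells is therefore $O(R^{2n}A^{j+1}R^{j(n-2)})$.

Split $J_j$ into $R$ equal intervals. By (5), a new cell has diameter at most $\sqrt{t_{j+1}}$, so it meets at most three of the corresponding slabs. Let $J_{j+1}$ be the interval whose slab meets the least total weight of new cells, and discard the bad cells that are not of level $t_{j+1}$ or do not meet this slab. Then $W_{j+1}=O(W_j/R)$, so (10) persists.

Bad cells of level $t_j$ exist only if $R^{2j}<1/h$. Hence the construction ends after $O(\sqrt{\log\kappa})$ stages, with a whole slab covered by good cells. Each cell costs $O(\log\kappa)$ evaluations, and the bound follows. □

**Theorem 4.4** *Let $n\ge2$, assume* (H), *and fix $L,\varepsilon>0$. For $F\in\mathcal F_L$ and $\mathcal A=(G,\varphi_\delta)$ with $0<\delta\le1/2$, a point of $\mathrm{SE}\cap\mathrm{PE}$ can be found*

(a) *by a randomized algorithm that never errs and uses on average $O(\delta^{-(n-2)/2}\log(1/\delta))$ evaluations if $n\ge3$, and $O(\log^3(1/\delta))$ if $n=2$;*

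(b) *by a deterministic algorithm that uses at most $\delta^{-(n-2)/2}\exp\big(O(\sqrt{\log(1/\delta)})\big)$ evaluations.*

*Proof* By Lemma 3.1(c), it is enough to find an $h$-stable point with $h=\delta/(2\Lambda+1)$. Start from the cube $Q_0$ of Remark 3.3(2). Given a box of nonzero degree, apply Proposition 4.3 across a longest side.

If no stable point is found, Lemma 4.1(a) provides known elements of $U$ on an open cover of the cut. Together with the earlier cuts and the radial field outside $C$, they determine the degrees of the two parts without further evaluations. We keep a part of nonzero degree.

In any $n$ consecutive steps, the longest side $l$ is multiplied by at most $2/3$. By Remark 3.3(3), a stable point is found after $O(\log(1/\delta))$ steps. The cost of a step is given by Proposition 4.3 with $\kappa=2+l/h$. Summing these costs proves both statements. □

**Remark 4.5** 1. The algorithms use only the numbers $F_{\xi_i}(x)$, and never compare two sets.

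2. If $\operatorname{co}G\cap(-D)=\emptyset$, a single functional suffices, and $O(\log(1/\delta))$ evaluations are enough by [16]. The compact sets $G$ allowed in [10, Theorem 4.5] are of this kind.

## 5 Lower bounds

In this section $D=\mathbb R^m_+$ and $I=\{1,\dots,m\}$. Given a family $\mathcal W$ of subsets of $I$ and $\beta>0$, put
$$G(\mathcal W,\beta):=\{e^S:S\in\mathcal W\},\qquad e^S_i:=\begin{cases}1,&i\in S,\\-\beta,&i\notin S.\end{cases}$$
If $\mathcal W$ is $(n+1)$-intersecting, any $n+1$ of these vectors have a common coordinate equal to $1$. So (H) holds. We denote by $\mathcal W_\theta$ the family of all subsets of $I$ with at least $\theta m$ elements. It is $(n+1)$-intersecting when $n/(n+1)<\theta\le1$.

Write $\mathbb R^n=\mathbb R^d\times\mathbb R^k$ with $d\ge2$ and $k\ge1$. We want the coalitions in $\mathcal W$ to follow a given vector field on $\mathbb R^d\times\{0\}$. Convexity prevents the tangential gradient of a criterion from oscillating with the field, but leaves its normal gradient free. This leads to the following notion. Put
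$$r:=\tfrac1{8n},\qquad\Sigma:=\{V\in\mathbb R^d:d^{-1/2}\le\|V\|\le1\}.$$

**Definition 5.1** *A family $\mathcal W$ is* steerable in codimension $k$ *if there exist vectors $p_i\in\mathbb R^d$ and smooth maps $q_i:\mathbb R^d\to\mathbb R^k$, $i\in I$, with the following property. For all $V\in\Sigma$ and $z\in\mathbb R^k$ there are $S\in\mathcal W$, $a\in\mathbb R^d$ and a unit vector $b\in\mathbb R^k$ such that*
$$\Big\|a-\frac V{\|V\|}\Big\|\le r,\qquad\langle b,z\rangle\le-\frac{\|z\|}k,\qquad\langle p_i,a\rangle+\langle q_i(V),b\rangle\le-1\quad(i\in S).\tag{11}$$

**Lemma 5.2** (a) *For $n\ge3$ there exist $m$ and an $(n+1)$-intersecting family that is steerable in codimension $1$.*

(b) *If $1\le k\le n-2$ and $0<\theta<1-\frac1{2k+2}$, then $\mathcal W_\theta$ is steerable in codimension $k$ for all large $m$.*

*Proof* (a) Here $d=n-1$. Choose pairs $(a_j,b_j)\in\mathbb R^d\times\{-1,1\}$, indexed by a finite set $J$ with at least $n+1$ elements, as follows. Each $a_j$ is at distance less than $r$ from the unit sphere. For each unit vector $v$ and each sign $b$, there is $j$ with $\|a_j-v\|<r$ and $b_j=b$.

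By a small perturbation of the $a_j$ we ensure one more property. Whenever $T_1,T_2\subset J$ are disjoint and nonempty, with $d+2$ elements in total, the vectors
$$(a_j,b_j,0),\ j\in T_1,\qquad(a_j,0,b_j),\ j\in T_2,\tag{12}$$
form a basis of $\mathbb R^{d+2}$. This is possible because their determinant is a nonzero polynomial in the $a_j$. To see this, take $a_j=0$ for one index of each part and a basis of $\mathbb R^d$ for the remaining indices.

Let the criteria be indexed by the subsets $T\subset J$ with $n+1=d+2$ elements. Let $\mathcal W$ consist of the sets $S_j:=\{T:j\in T\}$, $j\in J$. This family is $(n+1)$-intersecting. To define $p_T$ and $q_T$, join two indices $j,j'\in T$ by an edge if $\|a_j-a_{j'}\|\le2r$.

Suppose that this graph is connected, and fix $j_0\in T$. Then $\|a_j-a_{j_0}\|\le1/4$ for all $j\in T$, so $\langle a_j,a_{j_0}\rangle\ge1/2$. We take $p_T:=-2a_{j_0}$ and $q_T:=0$.

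Otherwise, split $T$ into nonempty parts $T_1,T_2$ with no edge between them. By (12), there exist $p_T\in\mathbb R^d$ and numbers $\alpha_1,\alpha_2$ with
$$\langle p_T,a_j\rangle+\alpha_lb_j=-1\qquad(j\in T_l,\ l=1,2).$$
The two sets
$$\{V\in\Sigma:\|V/\|V\|-a_j\|\le r\text{ for some }j\in T_l\},\qquad l=1,2,$$
are compact and disjoint. We take a smooth $q_T$ equal to $\alpha_l$ on the $l$-th set.

Given $V$ and $z$, choose $j$ with $\|a_j-V/\|V\|\|<r$ and $b_jz=-|z|$. Then (11) holds for $S_j$, $a_j$ and $b_j$.

(b) Let $b_0,\dots,b_k$ be the unit vertices of a regular simplex centered at $0\in\mathbb R^k$. Then $\langle b_l,b_{l'}\rangle=-1/k$ for $l\ne l'$, and every $z$ has $\langle b_l,z\rangle\le-\|z\|/k$ for some $l$.

Put $m':=\lfloor m/(2k+2)\rfloor$. Take $m'$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent, and let $\Pi$ consist of these vectors and their negatives. Each unit vector $a$ has $\langle p,a\rangle<0$ for at least $m'-d+1$ elements $p\in\Pi$. By compactness of the sphere, we can scale $\Pi$ so that $\langle p,a\rangle\le-2$ for at least that many elements.

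Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and equal to $1$ on $[-1,+\infty)$. To each pair $(p,l)\in\Pi\times\{0,\dots,k\}$ assign a criterion $i$, with $p_i:=p$ and with a smooth map $q_i$ such that
$$q_i(V)=k(1+\|p\|)\,\chi\big(\langle p,V/\|V\|\rangle\big)\,b_l\qquad(V\in\Sigma).$$
At most $2k+1$ criteria remain. For them put $p_i:=0$ and $q_i:=0$.

Given $V$ and $z$, let $a:=V/\|V\|$, and choose $b=b_{l'}$ with $\langle b,z\rangle\le-\|z\|/k$. The last inequality in (11) holds for $(p,l)$ whenever $l\ne l'$, and also whenever $\langle p,a\rangle\le-2$. It therefore fails for at most $m'+d+2k$ criteria. For large $m$ this number is at most $(1-\theta)m$. □

The next result is the reduction. It allows a stronger oracle than the one used in Section 4.

**Proposition 5.3** *Let $\mathcal W$ be steerable in codimension $k$, and $d=n-k\ge2$. There exist $\beta_0$ and $L_0$, independent of $C$, such that the following holds for fixed $\varepsilon>0$, $\beta\ge\beta_0$ and $L\ge L_0\varepsilon$. Let $\mathcal A=(G(\mathcal W,\beta),\varphi)$ with $\delta\le\varphi\le\varphi_\delta$.*

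*If a randomized algorithm returns a point of* SWE *with probability at least $2/3$ for every single-valued $F\in\mathcal F_L$, then it uses on average $\Omega(\delta^{-(d-1)/2})$ evaluations on some such $F$, as $\delta\to0$. This remains true if an evaluation at $x$ returns the germ of $F$ at $x$.*

*Proof* Let $\omega$ be a discrete Brouwer function on $\Gamma_N$, with $N$ large. No constant below depends on $\omega$ or $N$.

*Step 1: a smooth field.* For $a\in\mathbb Z^d\setminus\Gamma_N$, put $\omega(a):=-\operatorname{sign}(a_j)\mathbf e_j$, where $j$ is the first index with $|a_j|=\|a\|_\infty$. The original function never points out of $\Gamma_N$. Hence neighboring points of $\mathbb Z^d$ still never carry opposite nonzero values.

Take a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to $1$. Define
$$V(y):=\sum_{a\in\mathbb Z^d}\psi(y-a)\,\omega(a).$$
Then $\|V\|\le1$, and the first and second derivatives of $V$ are $O(1)$. The lattice points that contribute to $V(y)$ are pairwise neighbors. If none of them is a zero of $\omega$, then $\|V(y)\|_1=1$, so $V(y)\in\Sigma$. Moreover,
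$$\langle V(y),y\rangle\le-(\|y\|_\infty-2)\le-\frac{\|y\|}{2\sqrt d}\qquad\text{if }\|y\|_\infty\ge N+2.\tag{13}$$

*Step 2: convex criteria.* Choose $\rho,R>0$ with $3\rho\mathbb B\subset C\subset R\mathbb B$, and put
$$\rho_1:=\frac\rho{16k},\qquad\lambda:=\frac{\sqrt d\,(N+2)}{\rho_1},\qquad A:=16k\Big(1+\max_{i\in I,\ \|V\|\le1}\|q_i(V)\|\Big).$$
Let $H(y):=\max_{\|\eta\|\le1}\big(\langle\eta,y\rangle-\frac12\|\eta\|^2\big)$ on $\mathbb R^k$. Its gradient is $y/\max\{1,\|y\|\}$. With $w:=c_1N^{-2}$, define
$$f_i(x,z):=\langle p_i,x\rangle+\frac{\|x\|^2}{32R}+Aw\,H\Big(\frac zw+\frac{q_i(V(\lambda x))}A\Big).$$
This function is the maximum, over $\|\eta\|\le1$, of an affine function plus
$$\frac{\|x\|^2}{32R}+w\big\langle\eta,q_i(V(\lambda x))\big\rangle .$$
The Hessian of the last term is $O(wN^2)$. We fix $c_1>0$ so small that all these functions are convex. Then $f_i$ is convex.

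For large $N$, the gradient of $f_i$ is $O(1/w)$-Lipschitz, and on $C$ we have
$$\|\nabla_xf_i-p_i\|\le\tfrac1{16}+O(wN)\le\tfrac18 .\tag{14}$$
In particular, $f_i$ is Lipschitz on $C$ with constant $L_1:=\max_i\|p_i\|+A+1$. Writing $\zeta=(x,z)$, we put
$$F_i(\zeta):=9\varepsilon\big[f_i(\zeta)+(L_1+1)\max\{\|\zeta\|-\rho,0\}\big],\qquad F(\zeta):=\{(F_1(\zeta),\dots,F_m(\zeta))\}.$$
Take $\beta_0:=10(2L_1+1)$ and $L_0:=9\sqrt m\,(2L_1+1)$. Then $F\in\mathcal F_L$.

*Step 3: domination.* We claim that the following holds if $\delta\le c_0w$, for a small constant $c_0$. For each $\zeta=(x,z)\in C$ with $V(\lambda x)\in\Sigma$, there are $S\in\mathcal W$ and $\zeta'\in C$ such that
$$\|\zeta'-\zeta\|=\delta,\qquad F_i(\zeta')\le F_i(\zeta)-\tfrac94\varepsilon\delta\quad(i\in S).\tag{15}$$
If $\|\zeta\|>2\rho$, a step towards the origin lowers every $F_i$ by at least $9\varepsilon\delta$. So let $\|\zeta\|\le2\rho$. Take $S,a,b$ from (11) for $V(\lambda x)$ and $z$, and let $\zeta'$ be at distance $\delta$ from $\zeta$ in the direction $(a,b)$. Then $\zeta'\in C$.

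Fix $i\in S$, and abbreviate $q:=q_i(V(\lambda x))$ and $y:=z/w$. We first check that
$$\langle\nabla_zf_i(\zeta),b\rangle\le\langle q,b\rangle .\tag{16}$$
If $\|y\|\le1/2$, then $\nabla_zf_i=Ay+q$, and (16) holds because $\langle y,b\rangle\le0$. If $\|y\|>1/2$, then $\|q\|/A\le\|y\|/(8k)$. Hence
$$\langle y+q/A,b\rangle\le-\frac{7\|y\|}{8k},\qquad\max\{1,\|y+q/A\|\}\le2\|y\|.$$
So the left side of (16) is at most $-7A/(16k)\le-\|q\|$, as required.

By (11), (14) and (16), the derivative of $f_i$ at $\zeta$ along $(a,b)$ is at most $-3/4$. Also $\|(a,b)\|\le3/2$. Since $\nabla f_i$ is $O(1/w)$-Lipschitz, we obtain $f_i(\zeta')\le f_i(\zeta)-\delta/4$ for small $c_0$.

It remains to see that the penalty term does not increase. This is clear if $\|\zeta\|\le\rho/2$. Otherwise there are two cases.

- If $\|x\|\ge\rho_1$, then (13) and (11) give $\langle\zeta,(a,b)\rangle\le-\rho_1/(4\sqrt d)$.
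- If $\|x\|<\rho_1$, then $\|z\|\ge\rho/4$, so $\langle\zeta,(a,b)\rangle\le2\rho_1-\rho/(4k)=-\rho/(8k)$.

In both cases $\|\zeta'\|\le\|\zeta\|$ for small $\delta$. This proves (15).

Now $\delta\le\varphi(\zeta'-\zeta)\le2\delta$, and every criterion changes by less than $\beta\varepsilon\delta$ from $\zeta$ to $\zeta'$. Together with (15), this gives
$$F(\zeta')+\varepsilon\varphi(\zeta'-\zeta)e^S\ll^\ell_DF(\zeta).$$
Thus $\zeta\notin\mathrm{SWE}$.

*Step 4: simulation.* Take $N:=\lfloor\sqrt{c_0c_1/\delta}\rfloor$. The germ of $F$ at $(x,z)$ is determined by at most $3^d$ values of $\omega$. If $(x,z)\in\mathrm{SWE}$, then by Steps 1 and 3 one of the at most $2^d$ lattice points contributing to $V(\lambda x)$ is a zero of $\omega$.

Suppose that an algorithm as in the statement uses at most $T$ evaluations on average. Run it repeatedly until a zero of $\omega$ is verified. This finds a zero with $O(T+1)$ queries on average. By Theorem 2.2, $T=\Omega(N^{d-1})=\Omega(\delta^{-(d-1)/2})$. □

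We can now state the main result.

**Theorem 5.4** *For every $n\ge3$ there exist $m$, a constant $L_0$, and a finite set $G\subset\mathbb R^m$ satisfying* (H) *for $D=\mathbb R^m_+$, with the following property. Fix a convex body $C\subset\mathbb R^n$, $\varepsilon>0$ and $L\ge L_0\varepsilon$. Let $\mathcal A=(G,\varphi_\delta)$, and choose one of the sets* SE, PE, E, SWE.

*Let $T_{\rm ran}(\delta)$ be the least worst-case expected number of evaluations needed to find a point of this set, with probability at least $2/3$, for all $F\in\mathcal F_L$. Let $T_{\rm det}(\delta)$ be the corresponding number for deterministic algorithms. Then, for small $\delta$,*
$$c\,\delta^{-(n-2)/2}\le T_{\rm ran}(\delta)\le c'\delta^{-(n-2)/2}\log(1/\delta),\qquad T_{\rm det}(\delta)=\delta^{-(n-2)/2+o(1)}.$$

*Proof* Take $G=G(\mathcal W,\beta_0)$, with $\mathcal W$ from Lemma 5.2(a). The lower bounds follow from Proposition 5.3 with $d=n-1$, and the upper bounds from Theorem 4.4. By (1), they apply to each of the four sets. □

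**Corollary 5.5** *Let $n\ge4$ and*
$$\frac n{n+1}<\theta<1-\frac1{2n-2},\qquad k:=\Big\lfloor\frac1{2(1-\theta)}\Big\rfloor .$$
*Fix $m$ sufficiently large, and then $\beta$ and $L/\varepsilon$ sufficiently large. For $\mathcal A=(G(\mathcal W_\theta,\beta),\varphi_\delta)$, the set* SWE *is nonempty for every $F\in\mathcal F_L$. Finding a point of it with probability at least $2/3$ takes $\Omega(\delta^{-(n-k-1)/2})$ expected evaluations in the worst case, and $n-k-1\ge1$.*

*Proof* Assumption (H) holds, so Theorem 4.4 gives nonemptiness. We have $1\le k\le n-2$ and $\theta<1-1/(2k+2)$. Apply Lemma 5.2(b) and Proposition 5.3. □

**Remark 5.6** 1. Proposition 5.3 allows $\varphi\equiv\delta$. So the lower bounds also hold for approximate solutions with a purely additive error.

2. Corollary 5.5 has a reading in spatial voting. Let $m$ voters have convex Lipschitz losses, with $n,\theta,m$ as there. By Greenberg's theorem [9], the core of the rule with quota $\theta$ is nonempty. By (15), the same lower bound applies to finding a policy on which no winning coalition can improve by more than $\varepsilon\delta$ for each of its members.

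3. The exponent $(n-2)/2$ is the worst case over the sets $G$ satisfying (H). By Remark 4.5(2), it is not attained for every such set. We have not determined the exponent for each individual $G$; in particular, our two bounds do not match for the supermajority rules.

## References

[1] Arya, R., Arya, S., da Fonseca, G.D., Mount, D.M.: Optimal bound on the combinatorial complexity of approximating polytopes. ACM Trans. Algorithms **18**(4) (2022)

[2] Bartholdi, J.J., Narasimhan, L.S., Tovey, C.A.: Recognizing majority-rule equilibrium in spatial voting games. Soc. Choice Welf. **8**, 183–197 (1991)

[3] Bednarczuk, E.M., Zagrodny, D.: Vector variational principle. Arch. Math. **93**, 577–586 (2009)

[4] Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)

[5] Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM **55**(3) (2008)

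[6] Chen, X., Teng, S.-H.: Paths beyond local search: a tight bound for randomized fixed-point computation. In: Proceedings of the 48th IEEE Symposium on Foundations of Computer Science, 124–134 (2007)

[7] Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)

[8] Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)

[9] Greenberg, J.: Consistent majority rules over compact sets of alternatives. Econometrica **47**, 627–636 (1979)

[10] Gutiérrez, C., López, R., Martínez, J.: Generalized ε-quasi solutions of set optimization problems. J. Global Optim. **82**, 559–576 (2022)

[11] Gutiérrez, C., López, R., Novo, V.: Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions. Nonlinear Anal. **72**, 4331–4346 (2010)

[12] Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms II. Springer, Berlin (1993)

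[13] Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)

[14] Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. Math. Program. **213**, 281–341 (2025)

[15] Loridan, P.: Necessary conditions for ε-optimality. Math. Program. Stud. **19**, 140–152 (1982)

[16] Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes **59**, 69–74 (1996)

[17] Qiu, J.H.: Ekeland variational principles with set-valued objective functions and set-valued perturbations. arXiv:1708.05126 (2017)

[18] Schofield, N.: Social equilibrium and cycles on compact sets. J. Econom. Theory **33**, 59–71 (1984)

[19] Strnad, J.: The structure of continuous-valued neutral monotonic social functions. Soc. Choice Welf. **2**, 181–195 (1985)
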